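# Universal Adaptability without Ignorability: Target-Independent Inference under Outcome-Dependent Selection

Claude

*Autonomous unpublished manuscript*

## 1. Universal Adaptability via Equalized Odds: Formal Analysis

Kim, Kern, Goldwasser, Kreuter and Reingold (1) showed that one predictor, trained on a source population, can be averaged over unlabeled samples to estimate the mean outcome in many targets. Their analysis rests on ignorability: selection may depend on the covariates, but not on the outcome. In their opt-in panel example, this fails if voters are more willing to join than otherwise similar non-voters.

We ask whether a target-independent predictor still exists when *the outcome is one of the variables in the logistic propensity score*. When outcomes are noisy, no predictor with values in $[0,1]$ works. We show that a real-valued predictor does work for almost every outcome model. It is found by one linear program, uses no instrument and no model of the outcome, and has error $n^{-1/2+o(1)}$ from $n$ source and $n$ target samples.

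Logistic outcome models are exceptions, and we determine their exact exponent. If the log-odds of selection has degree $q$ and that of the outcome has degree $r\ge q$, the optimal error is

$$n^{-\frac{r-q}{2(r+q)}+o(1)}.$$

The same linear program attains this rate without knowing $r$.

We work with covariates in $\mathcal X=[-1,1]^d$ and outcomes in $\{0,1\}$. The source and target distributions are $D_s$ and $D_t$, with covariate marginals $U_s,U_t$ and expectations $\mathbb E_s,\mathbb E_t$. We write

$$f(x)=\Pr_{D_s}[Y=1\mid X=x],\qquad \pi_y=\Pr_{D_s}[Y=y]>0,\qquad \mu_t^*=\mathbb E_t[Y].$$

The learner sees $n$ labeled source samples and publishes a function $u:\mathcal X\to\mathbb R$. A target with $m$ unlabeled samples reports $\hat\mu_t(u)=\frac1m\sum_j u(X_j)$. The error $\mathrm{er}_t$ of an estimator is its root mean squared distance from $\mu_t^*$ over the target sample. The norm $\|\cdot\|$ is the supremum norm on $\mathcal X$, and all balls are Euclidean balls inside $\mathcal X$.

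**Formalizing Outcome-Dependent Shift.** Fix an integer $q\ge1$ and a bound $R>0$. Let $\mathcal P$ be the set of polynomials of degree at most $q$ with no constant term and with coefficients in $[-R,R]$. The cases $q=1,2$ correspond to the Logit-linear and Logit-interaction shifts of (1).

**Definition 1.1** (Logistic Targets). A target is *logistic* if, for some $P_0,P_1\in\mathcal P$ and $a_0,a_1\in\mathbb R$,

$$\frac{dD_t}{dD_s}(x,y)=\exp\big(a_y+P_y(x)\big).$$

Let $\mathcal T$ be the set of all mixtures of logistic targets. Let $\mathcal T_0\subset\mathcal T$ be the set of logistic targets with $P_0=P_1$ and $|a_1-a_0|\le R$.

The class $\mathcal T_0$ adds a single coefficient, that of $y$, to the ignorable model. The class $\mathcal T$ is nonparametric: a target may pool any number of subpopulations, each with its own selection mechanism.

**Definition 1.2** (Misspecification). The misspecification error of an arbitrary target is $\Delta_t=\inf_{D\in\mathcal T}\|D_t-D\|_1$.

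### A. Equalized odds for unbiased inference.

We first record two limits on what can be expected.

**Proposition 1.3.** *Suppose $0<f(X)<1$ with positive probability under $U_s$.*

1. *There is $c>0$ such that every $u:\mathcal X\to[0,1]$ has bias at least $c$ on some target in $\mathcal T_0$.*
2. *No sequence of real-valued predictors $u_m$ has $\sup_{\mathcal T_0}\mathrm{er}_t(\hat\mu_t(u_m))=O(m^{-1/2})$.*

**Proof.** When $P_0=P_1=0$, the signed bias is an affine function of $\mu_t^*$, which ranges over an interval. Its slope is $\mathbb E_s[u\mid Y=1]-\mathbb E_s[u\mid Y=0]-1$. The difference of conditional means is at most the total variation distance between the two laws of $X$ given $Y$, and that distance is less than one. This proves the first claim.

For the second, the source is itself a target, so such a sequence would be bounded in $L^2(U_s)$. A weak limit point $u$ would be unbiased on all of $\mathcal T_0$. Varying $a_1-a_0$ gives

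$$\mathbb E_s[e^{\langle w,X\rangle}(1-f)u]=\mathbb E_s[e^{\langle w,X\rangle}f(u-1)]=0$$

for all small $w$. Hence $(1-f)u=f(u-1)=0$ almost surely, which forces $f\in\{0,1\}$. ∎

The first claim rules out multi-calibrated probabilities, so we turn to a different fairness criterion. A randomized classifier $\chi:\mathcal X\to[0,1]$ satisfies *equalized odds* (2) over a class of subgroups $\mathcal C$ (3) if, for some rates $\gamma_0,\gamma_1$,

$$\mathbb E_s\big[c(X)\,1_{Y=y}\,(\chi(X)-\gamma_y)\big]=0\qquad\text{for all }c\in\mathcal C,\ y\in\{0,1\}.$$

If $\gamma_0\neq\gamma_1$, the classical prevalence correction (4) gives $u=(\chi-\gamma_0)/(\gamma_1-\gamma_0)$. This $u$ satisfies $\mathbb E_s[c\,1_{Y=y}(u-y)]=0$, so it stays unbiased when the two outcome classes are reweighted separately. The conflict between this criterion and calibration is well known (5), as is its relevance to anti-causal shifts (6).

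The difficulty is quantitative. Reducing the violation of equalized odds inflates $u$, and with it the variance. We trade these off directly. Define weights $\psi_I\ge0$, indexed by multi-indices, through

$$\Psi(z)=\exp\Big(R\sum_{1\le|I|\le q}z^I\Big)=\sum_I\psi_Iz^I.$$

For a number $S$, we abbreviate $\Psi(S,\dots,S)$ to $\Psi(S)$. Fix a large integer $L$, and put

$$\delta=e^{-L},\qquad\lambda=L\delta.$$

The violation of a predictor is

$$\beta(u)=\sum_{y\in\{0,1\}}\ \sum_{|I|\le L}\psi_I\,\Big|\mathbb E_s\big[X^I\,1_{Y=y}\,(u(X)-y)\big]\Big|.$$

Let $T_J(x)=\prod_iT_{J_i}(x_i)$ be the product Chebyshev polynomials. For $u=\sum_Ju_JT_J$, put $\|u\|_T=\sum_J|u_J|$.

> **Algorithm 1**
>
> **Given:** $q$, $R$, $L$, and $n$ labeled source samples.
>
> **Compute:** Form $\hat\beta$ by replacing the expectations in $\beta$ with sample means. Minimize $\hat\beta(u)+\lambda(\|u\|_T+1)$ over polynomials $u$ of degree at most $L^2$.
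>
> **Returns:** a minimizer $\hat u$ and the minimum value $\hat\alpha$.

After one pass over the data, this is a linear program with $O(L^{2d})$ variables and constraints.

### B. Universal adaptability under outcome-dependent shift.

The first theorem says that $\hat\alpha$ certifies the error for every source, and then bounds $\hat\alpha$. Asymptotics are as $L\to\infty$, with the source and $d,q,R$ fixed.

**Theorem 1.4.** *Let $n,m\ge\delta^{-2}$. With probability $1-e^{-\Omega(L^2)}$ over the source sample, every target satisfies*

$$\mathrm{er}_t(\hat\mu_t(\hat u))\le\Big(K_0+\frac{\Delta_t}{\delta}\Big)\hat\alpha,\qquad K_0=1+\frac{\Psi(1)(1+\Psi(e))}{\min(\pi_0,\pi_1)}.\tag{1}$$

*Suppose also that $U_s$ dominates a positive multiple of Lebesgue measure on $\mathcal X$. Then the following hold on the same event.*

**(a) Almost every outcome model.** *Let $f_0$ be any measurable function. Let $\phi$ be a bounded measurable function that vanishes on one ball and is bounded below by a positive constant on another. For all $\tau$ outside a set of Hausdorff dimension zero, if $f=f_0+\tau\phi$ then $\hat\alpha\le\delta^{1-o(1)}$.*

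**(b) Piecewise models.** *If the log-odds $\log\frac f{1-f}$ equals one polynomial on some ball and a different polynomial on another, then $\hat\alpha\le\delta^{1-o(1)}$.*

**(c) Logistic models.** *If the log-odds is a polynomial of degree $r$, then*

$$\hat\alpha\le\delta^{\theta-o(1)},\qquad\theta=\max\Big\{0,\frac{r-q}{r+q}\Big\}.$$

The second theorem shows that $\theta$ is optimal for every such polynomial.

**Theorem 1.5.** *Suppose the log-odds of $f$ is a polynomial of degree $r$. Even if $D_s$ is known exactly, each of the following has error at least $\delta^{\theta+o(1)}$:*

1. *any estimator using $m\le2\delta^{-2}$ target samples, on some target in $\mathcal T$;*
2. *any predictor average $\hat\mu_t(u)$ using $m\le2\delta^{-2}$ target samples, on some target in $\mathcal T_0$;*
3. *any estimator that knows $U_t$ exactly, on some target with $\Delta_t\le\delta$.*

Take $n=m\approx\delta^{-2}$. Inverse propensity weighting with the *true* outcome-dependent weights has error of order $n^{-1/2}$. In cases (a) and (b), one published polynomial matches this up to a factor $n^{o(1)}$ on all of $\mathcal T$. Case (a) imposes no regularity on $f_0$. Case (b) includes every nonconstant tree or forest with values in $(0,1)$, and every ReLU network with non-affine logit.

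For linear selection and an outcome model with pairwise interactions, the optimal error is $n^{-1/6+o(1)}$. If targets may be misspecified by $\Delta$, the additive term $\Delta$ of (1) becomes $\Delta^{1/3+o(1)}$. Thus the rate improves as the outcome becomes *more* complex than the selection mechanism. The part of the outcome model that selection cannot imitate plays the role of an instrument.

**Relation to Earlier Work.** Recent transfer guarantees for multi-calibration, such as (7), retain the covariate shift assumption. Wu et al. (8) allow the auditing functions to depend on $y$ and relate the resulting notion to invariance. They note that it is infeasible for noisy outcomes once the class contains $y$ itself, which is the situation here.

The unmixed targets of Definition 1.1 form the exponential tilt model of Maity et al. (9), developed for missing outcomes in (10). There, a finite-dimensional tilt is fitted to each target. The analysis in (9) identifies the tilt through regions where the label is deterministic, and its rate assumes a strongly convex objective and a consistent estimate of $f$. Li, Miao and Tchetgen Tchetgen (11) also average a function whose conditional mean is the outcome, but they require a shadow variable excluded from the selection mechanism. Theorem 1.4 needs none of these assumptions, allows arbitrary mixtures, and involves no fitting at the target.

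Identification through nonlinearity goes back to Heckman's selection model (12). The closest quantitative result we know is that of Aragam and Tai (13). They prove a subpolynomial rate for separating two Gaussian mixtures, which is analogous to our case $r=q=1$. The duality between linear estimators and two-point lower bounds is standard (14, 15). Our contribution is to evaluate the resulting extremal problem. To our knowledge, the exponent $\theta$ for $r>q$ and the near-parametric rates in (a) and (b) are new.

## 2. Hidden Shifts and Proofs of the Theorems

We write $A\preceq B$, or $B\succeq A$, when $A\le e^{o(L)}B$. Constants and $o(L)$ terms may depend on $d,q,R,U_s$ and on the objects declared fixed, but not on $L$.

### A. Proof of the error certificate.

Let $\mathcal E$ be the event that the sample mean of $X^IT_J(X)1_{Y=y}$ is within $\lambda/(4\Psi(1))$ of its expectation, for all $y$, $|I|\le L$ and $|J|\le L^2$. Since $n\lambda^2\ge L^2$, Hoeffding's inequality and a union bound give $\Pr[\mathcal E]=1-e^{-\Omega(L^2)}$. On $\mathcal E$, every polynomial $u$ of degree at most $L^2$ satisfies

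$$|\hat\beta(u)-\beta(u)|\le\tfrac\lambda2(\|u\|_T+1).\tag{2}$$

Therefore $\beta(\hat u)\le\hat\alpha$. Also $\|\hat u\|+1\le\hat\alpha/\lambda\le\hat\alpha/\delta$.

For $P\in\mathcal P$, the Taylor coefficients of $e^P$ are bounded in absolute value by the $\psi_I$. Moreover,

$$\sum_{|I|>L}\psi_I\le\Psi(S)S^{-L}\qquad\text{for every }S\ge1.\tag{3}$$

For a logistic target, $e^{P_y}\ge1/\Psi(1)$ on $\mathcal X$, so $e^{a_y}\le\Psi(1)/\pi_y$. Expanding $e^{P_y}$ and using Eq. 3 with $S=e$ gives

$$|\mathbb E_t[\hat u-Y]|\le\frac{\Psi(1)}{\min(\pi_0,\pi_1)}\Big(\beta(\hat u)+\Psi(e)\,\delta\,(\|\hat u\|+1)\Big)\le(K_0-1)\hat\alpha.$$

This bound passes to mixtures. Misspecification adds at most $\Delta_t(\|\hat u\|+1)\le\hat\alpha\Delta_t/\delta$ to the bias. The standard deviation of $\hat\mu_t(\hat u)$ is at most $\delta\|\hat u\|\le\hat\alpha$. Adding these terms proves Eq. 1. ∎

### B. Reduction to hidden shifts.

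From here through §2E we assume the lower bound on $U_s$. Let

$$\mathcal G=\Big\{\sum_{|I|\le L}c_Ix^I:\ c_I\in[-\psi_I,\psi_I]\Big\}.$$

A pair $g=(g_0,g_1)$ describes a signed reweighting of the two outcome classes. Unlabeled data reveal only

$$M_fg=(1-f)g_0+fg_1=g_0+fh,\qquad\text{where }h=g_1-g_0.$$

**Definition 2.1** (Hidden Shift). A pair $g\in\mathcal G^2$ is *hidden for $f$* if $|\mathbb E_s[T_J\,M_fg]|\le2\lambda$ for all $|J|\le L^2$. Let $\omega_L(f)$ be the maximum of $\|h\|$ over hidden pairs.

We use two elementary facts about a polynomial $p$ of degree at most $k$, where $k\ge1$:

$$\|p\|_T\le(2k+1)^d\|p\|,\qquad\|p\|^2\le Ck^{2d}\,\mathbb E_s[p^2].\tag{4}$$

The first follows from the integral formula for Chebyshev coefficients. For the second, Markov's inequality $\|\partial_ip\|\le k^2\|p\|$ shows that $|p|\ge\|p\|/2$ on a subcube of side $1/(2dk^2)$. By the first fact, every hidden pair satisfies

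$$|\mathbb E_s[p\,M_fg]|\preceq\delta\|p\|\qquad\text{whenever }\deg p\le L^2.\tag{5}$$

**Lemma 2.2.** *On the event $\mathcal E$, we have $\hat\alpha\preceq\omega_L(f)+\delta$.*

**Proof.** By the definition of $\mathcal G$, we have $\beta(u)=\max_{g\in\mathcal G^2}\mathbb E_s[fg_1-uM_fg]$. Eq. 2 and linear programming duality give

$$\hat\alpha\le2\lambda+\min_u\big\{\beta(u)+2\lambda\|u\|_T\big\}=2\lambda+\max_{g\text{ hidden}}\mathbb E_s[fg_1].$$

For hidden $g$, Eq. 5 with $p=g_0$ gives $\mathbb E_s[g_0^2]\preceq(\delta+\|h\|)\|g_0\|$. By Eq. 4, $\|g_0\|\preceq\delta+\|h\|$. The same bound then holds for $g_1=g_0+h$. ∎

### C. Propagation of smallness.

For $z\in\mathbb C^d$, write $|z|=\max_i|z_i|$. Call a function $F$, which may depend on $L$, *tame of order $\rho$* if it is entire, real on $\mathbb R^d$, and satisfies $|F(z)|\le Ke^{K|z|^\rho}$ for a fixed $K$. Members of $\mathcal G$ are tame of order $q$. Tameness of a given order is preserved by sums, products, derivatives, and multiplication by a fixed polynomial.

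Let $F_k$ be the sum of the Taylor terms of $F$ of degree less than $k$. Cauchy's estimate for $\zeta\mapsto F(\zeta z)$ gives

$$|F(z)-F_k(z)|\le2Ke^{KL/\log L}\,(|z|/S)^k\quad\text{for }|z|\le S/2,\qquad S=(L/\log L)^{1/\rho}.\tag{6}$$

We also use the Remez inequality of Brudnyi and Ganzburg (16). For a real polynomial $p$ of degree at most $k$ and a measurable set $E\subseteq\mathcal X$ of positive volume,

$$\|p\|\le\big(4d\operatorname{vol}(\mathcal X)/\operatorname{vol}(E)\big)^k\sup_E|p|.$$

**Lemma 2.3.** *Fix $K\ge1$ and $0\le a<1/\rho$. Suppose $F$ is tame of order $\rho$, and $|F|\le\delta^\kappa$ on a set $E\subseteq\mathcal X$ of volume at least $1/K$, where $0<\kappa\le K$. Then, uniformly in $F$, $E$ and $\kappa$,*

$$|F(z)|\preceq\delta^{(1-a\rho)\kappa}\qquad\text{for }|z|\le KL^a.$$

**Proof.** Take $k=\lceil\kappa L/\log S\rceil=O(L/\log L)$. Then $S^{-k}\le\delta^\kappa$, and $C^k=e^{o(L)}$ for any constant $C$. Eq. 6 gives $|F_k|\preceq\delta^\kappa$ on $E$, so the Remez inequality gives $\|F_k\|\preceq\delta^\kappa$.

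Expand $F_k$ in Chebyshev polynomials, and use Eq. 4 together with $|T_J(z)|\le(3\max\{1,|z|\})^{|J|}$. This gives $|F_k(z)|\preceq L^{ak}\delta^\kappa$ for $|z|\le KL^a$. By Eq. 6, the remainder obeys the same bound. Finally, $L^{ak}\preceq\delta^{-a\rho\kappa}$. ∎

**Corollary 2.4.** *Let $F,G$ be tame, with $\|F\|,\|G\|\ge\delta^3$, and let $B$ be a fixed ball. Then*

$$\|F\|^2\preceq\mathbb E_s[1_BF^2]\qquad\text{and}\qquad\|F\|\,\|G\|\preceq\|FG\|.$$

**Proof.** Let $v=\operatorname{vol}(B)/3$. Choose $\eta$ with $\operatorname{vol}\{|F|<\eta\}\le v\le\operatorname{vol}\{|F|\le\eta\}$, where volumes are taken within $\mathcal X$. Lemma 2.3 with $a=0$ gives $\|F\|\preceq\max(\eta,\delta^4)$; if $\eta\ge1$, this is immediate from tameness. Since $\|F\|\ge\delta^3$, we get $\eta\succeq\|F\|$.

So $|F|\succeq\|F\|$ outside a set of volume at most $v$, and likewise for $G$. Both claims follow. ∎

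### D. Logistic outcome models.

In this subsection $f=e^Q/(1+e^Q)$, where $Q$ is a fixed polynomial of degree $r$. We first construct a large hidden shift. Let $\mathcal A$ be the set of functions $\int e^P\,d\xi(P)$, where $\xi$ is a signed measure on $\mathcal P$ of total variation at most one.

**Lemma 2.5.** *There are $G_0,G_1\in\mathcal A$ with $\|M_fG\|\le\delta$ such that $G_0<0$ and $G_1\succeq\delta^\theta$ on $\mathcal X$. Consequently, $\omega_L(f)\succeq\delta^\theta$.*

**Proof.** We use the diagonal Padé approximants to the exponential (17). The polynomials

$$A_k(z)=\sum_{j=0}^k\frac{z^j}{j!}\prod_{i=0}^{j-1}\frac{k-i}{2k-i}$$

converge locally uniformly to $e^{z/2}$, and satisfy Hermite's identity

$$e^zA_k(-z)-A_k(z)=\frac{(-1)^kz^{2k+1}}{(2k)!}\int_0^1e^{wz}w^k(1-w)^k\,dw.\tag{7}$$

We turn $A_k(\pm Q)$ into signed mixtures of tilts by multiplying both by one function. Put $\bar r=\max(r,q)$, $\nu=\lceil\bar rk/q\rceil$ and $\eta=R/\nu$, with $k$ large enough that $\eta\le1$. Define

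$$\Phi(x)=\prod_{1\le|I|\le q}\left(\frac{\sinh(\eta x^I)}{\eta x^I}\right)^{\nu}.$$

Each of the $\nu$ factors belonging to $I$ is the average of $e^{wx^I}$ over $|w|\le\eta$. Hence $\Phi\in\mathcal A$ and $1\le\Phi\le\Psi(1)$. Multiplying one such factor by $x^I$ turns it into $(e^{\eta x^I}-e^{-\eta x^I})/(2\eta)$. So $\Phi$ times a product of $i\le\nu$ monomials, each of degree between $1$ and $q$, lies in $\eta^{-i}\mathcal A$.

For $j\le k$, the absolute coefficients of $Q^j$ sum to at most $C^j$. Each of its monomials is a product of at most $\lceil\bar rj/q\rceil\le\nu$ monomials of degree at most $q$. Since

$$\sum_{j=0}^k\frac{C^j\eta^{-\lceil\bar rj/q\rceil}}{j!}\le e^{C'k}k^{(\bar r/q-1)k}=:H_k,$$

both of the functions

$$G_0=-\Phi A_k(Q)/H_k,\qquad G_1=\Phi A_k(-Q)/H_k$$

lie in $\mathcal A$. For large $k$, we have $G_0<0$ and $G_1\ge c/H_k$.

Now $M_fG=(1-f)(G_0+e^QG_1)$, so Eq. 7 gives

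$$\|M_fG\|\le e^{O(k)}k^{-(\bar r/q+1)k}.$$

This is at most $\delta$ for a choice of $k$ with $k\log k=(1+o(1))\,qL/(\bar r+q)$. For that choice, $1/H_k=\delta^{\theta+o(1)}$.

Finally, truncate the Taylor series of $G_0$ and $G_1$ at degree $L$. The truncations lie in $\mathcal G$, and their error on $\mathcal X$ is $O(\delta^2)$ by Eq. 3. They therefore form a hidden pair with $\|h\|\succeq\delta^\theta$. ∎

For the matching upper bound, we eliminate $e^Q$ with a Wronskian, a classical device in value distribution theory. We then evaluate the Wronskian at a distant complex point, where the derivative of $Q$ dominates.

**Lemma 2.6.** *We have $\omega_L(f)\preceq\delta^\theta$.*

**Proof.** Since $\omega_L(f)=O(1)$, we may assume $r>q$. Let $g$ be hidden, put $\omega=\|h\|$, and assume $\omega\ge\delta^\theta$.

*Step 1: $M_fg$ is uniformly small.* The function $f$ is analytic in a neighborhood of $\mathcal X$, so its Chebyshev coefficients decay geometrically. Hence some polynomial $f_L$ of degree $O(L)$ has $\|f-f_L\|\le\delta^2$. Put $p=g_0+f_Lh$, so that $\|p-M_fg\|=O(\delta^2)$. Eqs. 4 and 5 give $\|p\|^2\preceq\mathbb E_s[p^2]\preceq\delta\|p\|$. Thus $\|M_fg\|\preceq\delta$, which is $o(\omega)$.

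We have $g_0=M_fg-fh$ and $g_1=M_fg+(1-f)h$, and $f$ is bounded away from $0$ and $1$. So at a maximizer $x_0$ of $|h|$, both values of $y$ satisfy

$$c\,\omega\le|g_y(x_0)|\le\|g_y\|\le2\omega.\tag{8}$$

*Step 2: the Wronskian is small on a large polydisc.* Fix $v\in\mathbb R^d$ with $|v|=1$ at which the degree-$r$ part of $Q$ is nonzero. Primes denote derivatives in direction $v$. Put $F=g_0+e^Qg_1=(1+e^Q)M_fg$, and define

$$W=g_0'g_1-g_0g_1'-Q'g_0g_1=F'g_1-F(g_1'+Q'g_1).$$

The function $F$ is tame of order $r$, and $\|F\|\preceq\delta$. Lemma 2.3 with $a=0$ and Cauchy's estimate give $\|F'\|\preceq\delta$. Markov's inequality gives $\|g_1'\|\preceq\omega$. The second expression for $W$ now shows that $\|W\|\preceq\delta\omega$.

The first expression shows that $W$ is tame of order $q$. Put $\ell=L^{1/r}$. Lemma 2.3 with $a=1/r$ gives

$$|W(z)|\preceq(\delta\omega)^{1-q/r}\qquad\text{for }|z|\le3\ell.\tag{9}$$

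*Step 3: the Wronskian is large somewhere in that polydisc.* Restrict all functions to the line $x_0+\zeta v$, with $\zeta\in\mathbb C$. The restrictions of $g_0,g_1$ are tame of order $q<r$. By Eq. 6, they have Taylor polynomials $p_0,p_1$ at $\zeta=0$, of degree at most $k=O(L/\log L)$, with error at most $\delta^4$ on $|\zeta|\le3\ell$. By Cauchy's estimate, the derivatives have error at most $\delta^4$ on $|\zeta|\le2\ell$. On this disc $g_y$, $g_y'$ and $Q'$ are bounded by $e^{o(L)}$, so

$$W=p_0p_1\left(\frac{p_0'}{p_0}-\frac{p_1'}{p_1}-Q'\right)+O(\delta^3).\tag{10}$$

Let $\zeta_j$ be the at most $2k$ roots of $p_0p_1$, with multiplicity. The area average of $1/|\zeta-\zeta_j|$ over the annulus $\ell\le|\zeta|\le2\ell$ is $O(1/\ell)$, wherever $\zeta_j$ lies. Hence some $\zeta$ in the annulus satisfies

$$\sum_j\frac1{|\zeta-\zeta_j|}=O(k/\ell)=o(\ell^{r-1}).$$

At this point both logarithmic derivatives in Eq. 10 are $o(\ell^{r-1})$, while $|Q'|\ge c\,\ell^{r-1}$. Furthermore,

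$$\left|\frac{(p_0p_1)(0)}{(p_0p_1)(\zeta)}\right|=\prod_j\frac{|\zeta_j|}{|\zeta-\zeta_j|}\le\prod_j\Big(1+\frac{2\ell}{|\zeta-\zeta_j|}\Big)\le e^{O(k)}=e^{o(L)}.$$

Eqs. 8 and 10, together with $\omega^2\ge\delta^2$, give $|W(x_0+\zeta v)|\succeq\omega^2$. Comparing with Eq. 9 yields $\omega^2\preceq(\delta\omega)^{1-q/r}$. That is, $\omega\preceq\delta^{(r-q)/(r+q)}$. ∎

Lemmas 2.2 and 2.6 prove Theorem 1.4(c).

### E. Beyond logistic models: almost every outcome is adaptable.

A large hidden shift acts as a very accurate rational approximation $-g_0/h$ to $f$. We show that two outcome models that agree on a ball cannot both have one, unless they nearly coincide. The idea of cross-multiplying two approximants is familiar from Gonchar's work on rapid rational approximation (18). Here $f$ is only measurable, and the approximation holds only against polynomial tests.

To localize those tests, fix a ball $B$ with center $x_0$ and radius $b$. Put $w(x)=1-\|x-x_0\|_2^2/(4d)\in[0,1]$, and for a large integer constant $C$ define

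$$N_B(x)=\Pr\Big[\operatorname{Bin}(CL,w(x))\ge\big(1-\tfrac{b^2}{8d}\big)CL\Big].$$

This is a polynomial of degree $O(L)$ with values in $[0,1]$ on $\mathcal X$. By Hoeffding's inequality, $N_B\ge1/2$ on the concentric ball of radius $b/2$, and $N_B\le\delta^3$ on $\mathcal X\setminus B$.

**Lemma 2.7.** *Fix $\varepsilon\in(0,1)$ and a function $\phi$ as in Theorem 1.4(a). Suppose $f$ and $\tilde f=f+\tau\phi$ take values in $[0,1]$, and both $\omega_L(f)$ and $\omega_L(\tilde f)$ are at least $\delta^{1-\varepsilon}$. Then $|\tau|\preceq\delta^\varepsilon$, uniformly in $f$ and $\tau$.*

**Proof.** Let $\phi=0$ on the ball $B_0$, and $\phi\ge c>0$ on the ball $B_1$. Put $\omega=\delta^{1-\varepsilon}$. Hidden pairs stay hidden when scaled down, so we may choose $g$ hidden for $f$ and $\tilde g$ hidden for $\tilde f$ with $\|h\|=\|\tilde h\|=\omega$.

The polynomials $V=g_0\tilde h-\tilde g_0h$ and $H=h\tilde h$ are tame, and

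$$\tilde h\,M_fg-h\,M_{\tilde f}\tilde g=V-\tau\phi H.$$

Applying Eq. 5 to each term on the left, we find that every $p$ of degree $O(L)$ satisfies

$$\big|\mathbb E_s[p\,(V-\tau\phi H)]\big|\preceq\delta\omega\|p\|.\tag{11}$$

First take $p=N_{B_0}V$. Since $|\tau\phi|\le1$ and $\phi$ vanishes on $B_0$, we have $|N_{B_0}\tau\phi|\le\delta^3$. Hence $\mathbb E_s[N_{B_0}V^2]\preceq\delta\omega\|V\|$. Either $\|V\|<\delta^3$ or Corollary 2.4 applies, and in both cases

$$\|V\|\preceq\delta\omega.$$

Next take $p=N_{B_1}H$. Eq. 11 and the bound on $V$ give

$$|\tau|\,\big|\mathbb E_s[N_{B_1}\phi H^2]\big|\preceq\delta\omega\|H\|.$$

By Corollary 2.4, $\|H\|\succeq\omega^2$, and the contribution of $B_1$ to this expectation is $\succeq\|H\|^2$. The rest of $\mathcal X$ contributes $O(\delta^3)\|H\|^2$ in absolute value. Therefore $|\tau|\,\omega^2\preceq\delta\omega$, which is the claim. ∎

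**Proof of Theorem 1.4(a).** Let $E_{L,\varepsilon}$ be the set of $\tau$ for which $f_0+\tau\phi$ takes values in $[0,1]$ and $\omega_L(f_0+\tau\phi)\ge\delta^{1-\varepsilon}$. By Lemma 2.7, this set has diameter at most $e^{-\varepsilon L/2}$ for all large $L$. Every positive power of these diameters is summable in $L$. So the set of $\tau$ lying in infinitely many $E_{L,\varepsilon}$ has Hausdorff dimension zero, as does the union of these sets over rational $\varepsilon\in(0,1)$.

Outside that union, $\omega_L(f_0+\tau\phi)\preceq\delta$, and Lemma 2.2 applies. ∎

**Proof of Theorem 1.4(b).** Let $Q$ be the polynomial on the first ball, and define $\tilde f=e^Q/(1+e^Q)$ on all of $\mathcal X$. For a suitable sign, $\phi=\pm(\tilde f-f)$ vanishes on the first ball and is bounded below by a positive constant on a sub-ball of the second.

Since $\theta<1$, Lemma 2.5 gives $\omega_L(\tilde f)\ge\delta^{1-\varepsilon}$ for each small $\varepsilon$ and all large $L$. Here $|\tau|=1$, so Lemma 2.7 forces $\omega_L(f)<\delta^{1-\varepsilon}$ for all large $L$. Lemma 2.2 completes the proof. ∎

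### F. Proof of the lower bounds.

Take the pair from Lemma 2.5, whose construction does not involve $U_s$, and write $G(x,y)=G_y(x)$. Both $1_{y=0}$ and $1_{y=1}$ are fixed linear combinations of $1$ and $e^{Ry}$, and the normalizing constants of targets in $\mathcal T_0$ are bounded. Hence

$$G=\int_{\mathcal T_0}\frac{dD_t}{dD_s}\,d\xi(t)$$

for a signed measure $\xi$ of total variation $O(1)$.

The total mass of $\xi$ is $\mathbb E_s[M_fG]\in[-\delta,\delta]$. Subtract this constant from $G$, which changes only the weight that $\xi$ puts on the source. Since $\theta<1$, we now have

$$\xi(\mathcal T_0)=0,\qquad\|M_fG\|\le2\delta,\qquad\Lambda:=\mathbb E_s[YG]\succeq\delta^\theta.$$

Write $\xi=\xi^+-\xi^-$. For a small constant $\varepsilon\le1/10$, define two members of $\mathcal T$ by

$$D^\pm=\varepsilon\int D_t\,d\xi^\pm(t)+\big(1-\varepsilon\,\xi^+(\mathcal T_0)\big)D_s,$$

where $\varepsilon$ is chosen so that $D_s$ has weight at least $1/2$. Their mean outcomes differ by $\varepsilon\Lambda$. Their covariate densities relative to $U_s$ are at least $1/2$ and differ by at most $2\varepsilon\delta$.

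*Claim 1.* The covariate marginals have $\chi^2$-divergence at most $8\varepsilon^2\delta^2$. Their $m$-fold products therefore have Kullback–Leibler divergence at most $16\varepsilon^2$, and total variation distance below $1/2$. Le Cam's two-point argument gives error $\Omega(\Lambda)$ on one of $D^\pm$.

*Claim 2.* Suppose $\hat\mu_t(u)$ has error at most $\eta\le1$ throughout $\mathcal T_0$. Taking the source as the target gives $\mathbb E_s[u^2]^{1/2}\le2+\sqrt m\,\eta$. Hence

$$\Lambda=\mathbb E_s[u\,M_fG]-\int\mathbb E_t[u-Y]\,d\xi(t)\le2\delta(2+\sqrt m\,\eta)+O(\eta)=4\delta+O(\eta).$$

So $\eta\succeq\delta^\theta$. For a random $u$ independent of the target sample, the same argument applies after taking expectations over $u$.

*Claim 3.* Combine the covariate marginal of $D^-$ with the conditional outcome law of $D^+$. The resulting target is within $\delta$ of $D^+$ in $\ell_1$, so it has $\Delta_t\le\delta$. It has the same unlabeled distribution as $D^-$, and their mean outcomes differ by at least $\varepsilon\Lambda-\delta\succeq\delta^\theta$.

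This proves Theorem 1.5. ∎

## 3. Scope of the Guarantees

The certificate in Eq. 1 holds for every source on $\mathcal X$, including discrete ones. A user therefore need not decide which case of Theorem 1.4 applies. When the mean cannot be recovered over $\mathcal T$, the certificate is large. As in (1), the guarantee depends on a misspecification error that the algorithm does not estimate.

The rates require continuous covariates and fixed $d,q,R$. The hidden constants grow rapidly with these parameters, and the $o(1)$ terms decay slowly. The theorems determine the exponents, and we make no claim about performance at survey sample sizes.
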